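\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{Power series expansion networks on singular functions:\\ a short proof of the exponential rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Chen, Hao and He on the power series expansion neural network (PSENet): with one hidden layer and $N$ neurons, a singular function of Gevrey order $\delta$ on $(0,1)$ can be approximated in $H^1$ with error $C_0\exp(-C_1N^{1/(\delta+1)})$. The original proof rests on a convergence theorem for $hp$ finite elements. Ours applies Taylor's formula once, on a mesh where one inequality covers every element, including the singular one. The proof is self-contained and its constants are explicit.
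\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}
\item The exponential rate follows from Taylor's formula and Hardy's inequality.
\item All elements share one polynomial degree and one error estimate.
\item The exponent $1/(\delta+1)$ is sharp when the highest power is at most the number of neurons.
\end{itemize}

\section{Introduction}

Neural networks have become a common tool in scientific computing, and approximation rates are now known for many of them, for example sigmoidal networks \cite{barron}, shallow ReLU$^k$ networks \cite{siegelxu} and deep ReLU networks \cite{ops}. Functions with point singularities, which arise as solutions of elliptic problems, are an important test. Deep networks approximate them at exponential rates \cite{ops,os1,os2}. Chen, Hao and He \cite{chh} introduced PSENet, whose neurons are different powers of the ReLU function. Their main theorem \cite[Theorem~3.3]{chh} says that for this network a single hidden layer achieves an exponential rate on a weighted Gevrey class.

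However, the analytic part of that theorem is quoted from \cite[Theorem~5.10]{ops}, a Gevrey version of the classical $hp$ estimate \cite{guibabuska,schwab}; see also \cite[Proposition~5.5]{os1}. The $hp$ argument uses a geometric mesh. It treats the element at the singularity separately, applies degree-explicit projection estimates on the other elements, chooses a degree and an order of regularity for each, and sums the resulting bounds. A short account of geometric refinement at a branch point is given in \cite[Section~3.1]{huybrechs}, but it relies on analyticity, which is not available when $\delta>1$.

In this paper, we use instead the mesh $x_i=(i/K)^{p/(1-\beta)}$, where $p$ is the Taylor degree and $\beta$ is the weight exponent. On this mesh the kernel of the Taylor remainder is dominated by the weight in the Gevrey condition, up to one factor that Hardy's inequality absorbs. None of the steps listed above is then needed. Power-graded meshes go back to Rice \cite{rice}. The closest antecedent is the work of Gui and Babu\v{s}ka \cite{guibabuska} on the model function $x^\alpha$, where the idea of increasing grading and degree together to reach an exponential rate already appears. Our contribution is the direct estimate of Lemma~\ref{lem:taylor}, which makes this idea work for the whole Gevrey class in a few lines.

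\section{The formulation of the problem}

Let $I=(0,1)$ and $\sigma(x)=\max\{0,x\}$. For $j\ge1$ write $\sigma^j(x)=\sigma(x)^j$, and let $\sigma^0$ be the identity, as in \cite{chh}. For $n\ge1$ and $\bm m=(m_0,\dots,m_n)$ with $m_0=1$, the one-hidden-layer PSENets with highest power $n$ are the functions in
\begin{equation}
V^n_{\bm m}=\Big\{\sum_{j=0}^n\sum_{i=1}^{m_j}\alpha_{ij}\,\sigma^j(w_{ij}x+b_{ij})\ :\ \alpha_{ij},w_{ij},b_{ij}\in\mathbb R\Big\}.
\end{equation}
The term with $j=0$ is an arbitrary affine function. The number of neurons is $|\bm m|=\sum_{j=0}^n m_j$.

Fix $\beta\in(0,1)$. For $k\ge0$ put
\begin{equation}
|u|_{H^{k+2,2}_\beta(I)}=\big\|x^{\beta+k}u^{(k+2)}\big\|_{L^2(I)}.
\end{equation}
The space $H^{p+2,2}_\beta(I)$ consists of those $u\in H^1(I)$ for which these seminorms are finite for $0\le k\le p$. Such a function lies in $H^{p+2}(a,1)$ for every $a\in(0,1)$, so Taylor's formula with integral remainder applies to it on $(0,1]$. For $\delta\ge1$, a function $u\in H^1(I)$ belongs to the Gevrey class $\mathcal G^{2,\delta}_\beta(I)$ if there are $M,\rho>0$ with
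\begin{equation}\label{eq:gevrey}
|u|_{H^{k+2,2}_\beta(I)}\le M\rho^k(k!)^\delta\qquad\text{for all }k\ge0 .
\end{equation}
This is the class considered in \cite{chh}, where $\rho$ is called $m$.

\section{Representation and approximation properties}

In this section, we first write down the network and then estimate its error. The whole proof of the main theorem is in Sections~\ref{sec:rep} and~\ref{sec:rate}. Section~\ref{sec:sharp} is an independent complement about the constants.

\subsection{Networks with a prescribed derivative}\label{sec:rep}

The following lemma is the classical expansion of a spline in truncated powers. It plays the role of \cite[Lemma~3.3]{chh}.

\begin{lemma}\label{lem:rep}
Let $0=x_0<\dots<x_K=1$, let $T_1,\dots,T_K$ be polynomials of degree at most $p$, and let $c\in\mathbb R$. There is $v\in V^{p+1}_{\bm m}$, with $\bm m=(1,K,\dots,K)$, such that $v(1)=c$ and $v'=T_i$ on $(x_{i-1},x_i)$ for every $i$.
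\end{lemma}

\begin{proof}
Set $T_{K+1}=0$, expand $T_i-T_{i+1}=\sum_{j=1}^{p+1}a_{ij}(x_i-x)^{j-1}$, and take
\[
v(x)=c-\sum_{i=1}^K\sum_{j=1}^{p+1}\frac{a_{ij}}{j}\,\sigma^j(x_i-x).
\]
Then $v(1)=c$, and on $(x_{i-1},x_i)$ we have $v'=\sum_{l=i}^K(T_l-T_{l+1})=T_i$.
\end{proof}

\subsection{Exponential approximation rate on singular functions}\label{sec:rate}

We use Hardy's inequality \cite{hlp} in the form
\begin{equation}\label{eq:hardy}
\Big\|\int_x^1F(t)\,\frac{dt}{t}\Big\|_{L^2(I)}\le2\|F\|_{L^2(I)} .
\end{equation}
To verify it, extend $F$ by zero and write the integral as $\int_1^\infty F(sx)\,ds/s$. By Minkowski's inequality its norm is at most $\|F\|_{L^2(I)}\int_1^\infty s^{-3/2}\,ds$.

\begin{lemma}\label{lem:taylor}
Let $p,K\ge1$ be integers and $u\in H^{p+2,2}_\beta(I)$. There is $\hat u\in V^{p+1}_{\bm m}$, with $\bm m=(1,K,\dots,K)$, such that
\begin{equation}\label{eq:taylor}
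\|u-\hat u\|_{H^1(I)}\le\frac{3}{p!}\Big(\frac{p}{(1-\beta)K}\Big)^p\,|u|_{H^{p+2,2}_\beta(I)} .
\end{equation}
\end{lemma}

\begin{proof}
Put
\[
\gamma=\frac{p}{1-\beta}>1,\qquad x_i=\Big(\frac iK\Big)^\gamma,\qquad F(t)=t^{\beta+p}\,|u^{(p+2)}(t)| .
\]
For $1\le i\le K$, let $T_i$ be the Taylor polynomial of degree $p$ of $u'$ at $x_i$. Let $\hat u$ be the network of Lemma~\ref{lem:rep} with $c=u(1)$.

Suppose that $x_{i-1}<x<t\le x_i$. Then $t^{1/\gamma}-x^{1/\gamma}\le1/K$, so the mean value theorem for $y\mapsto y^\gamma$ gives $t-x\le(\gamma/K)\,t^{1-1/\gamma}$. Since $p/\gamma=1-\beta$, this says that
\begin{equation}\label{eq:kernel}
(t-x)^p\le\Big(\frac\gamma K\Big)^p\,t^{\beta+p-1}.
\end{equation}
Hence, by Taylor's formula, for $x\in(x_{i-1},x_i)$,
\[
|u'(x)-\hat u'(x)|\le\frac1{p!}\int_x^{x_i}(t-x)^p\,|u^{(p+2)}(t)|\,dt
\le\frac1{p!}\Big(\frac\gamma K\Big)^p\int_x^1F(t)\,\frac{dt}t .
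\]
The right-hand side does not involve $i$, and \eqref{eq:hardy} yields
\[
\|u'-\hat u'\|_{L^2(I)}\le\frac2{p!}\Big(\frac\gamma K\Big)^p\,|u|_{H^{p+2,2}_\beta(I)} .
\]
Finally, $u-\hat u$ vanishes at $1$, so $|u-\hat u|\le\|u'-\hat u'\|_{L^2(I)}$ on $I$. As $2\sqrt2<3$, this proves \eqref{eq:taylor}.
\end{proof}

With these two lemmas, the main theorem only requires a choice of $K$.

\begin{theorem}[{\cite[Theorem~3.3]{chh}}, with explicit constants]\label{thm:main}
Let $\delta\ge1$ and $\beta\in(0,1)$, and let $u\in\mathcal G^{2,\delta}_\beta(I)$ satisfy \eqref{eq:gevrey}. Put
\[
\Lambda=3+\frac{6\rho}{1-\beta},\qquad C_0=3M,\qquad C_1=\Lambda^{-\frac1{\delta+1}} .
\]
For every integer $p\ge1$ there is a one-hidden-layer PSENet $\hat u\in V^{p+1}_{\bm m}$ with $p<|\bm m|\le\Lambda p^{\delta+1}$ and
\begin{equation}\label{eq:main}
\|u-\hat u\|_{H^1(I)}\le C_0e^{-p}\le C_0\exp\Big(-C_1|\bm m|^{\frac1{\delta+1}}\Big).
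\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:taylor} with $K=\lceil e\rho p^\delta/(1-\beta)\rceil$. By \eqref{eq:gevrey} and $(p!)^{\delta-1}\le p^{p(\delta-1)}$,
\[
\|u-\hat u\|_{H^1(I)}\le3M\Big(\frac{\rho\,p^\delta}{(1-\beta)K}\Big)^p\le3Me^{-p}.
\]
The number of neurons is
\[
|\bm m|=1+(p+1)K\le1+2p\Big(1+\frac{e\rho p^\delta}{1-\beta}\Big)\le\Lambda p^{\delta+1},
\]
which gives the second inequality in \eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:compare}
We compare this result and its proof with those of \cite{chh}.
\begin{enumerate}
\item The number of neurons may be prescribed. Given $N\ge\Lambda$, take $p=\lfloor C_1N^{1/(\delta+1)}\rfloor$. Then $|\bm m|\le N$, and the error is at most $9M\exp(-C_1N^{1/(\delta+1)})$.

\item For accuracy $\varepsilon$, the highest power of $\sigma$ is of order $\log(1/\varepsilon)$ here, against $\log^\delta(1/\varepsilon)$ in \cite{chh}. Each network uses the hypothesis \eqref{eq:gevrey} for the single value $k=p$.

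\item The statement in \cite{chh} lists only $\beta$ and $\delta$ as arguments of $C_1$. Its proof gives an error $Ce^{-c(\beta,\delta)n}$ on $n$ elements with $|\bm m|\lesssim\mu n^{\delta+1}$, where $\mu>\max\{1,\frac\rho2(2e)^{1-\delta}\}$. The constant $C_1$ obtained there therefore contains the factor $\mu^{-1/(\delta+1)}$ and depends on $\rho$. Since $\Lambda\le C(\beta,\delta)\mu$, Theorem~\ref{thm:main} gives the same estimate with the same dependence. The next subsection shows that this dependence cannot be removed for networks of the kind used in either proof.
\end{enumerate}
\end{remark}

\subsection{Sharpness of the rate}\label{sec:sharp}

Both constructions allot at least one neuron to every power up to the highest one, so both satisfy $n\le|\bm m|$. For such networks, a count of sign changes gives a matching lower bound. The count is of Budan--Fourier type; see \cite{goodmanlee,melkman} for finer results on splines.

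\begin{theorem}\label{thm:lower}
Let $\delta\ge1$, $\beta\in(0,1)$, $M>0$ and $\rho\ge2$. For every integer $N\ge1$ there is $u\in\mathcal G^{2,\delta}_\beta(I)$ satisfying \eqref{eq:gevrey} such that
\[
\|u-v\|_{H^1(I)}\ge\frac{Me^{-5\delta}}{8\rho^2}\exp\Big(-5\delta\Big(\frac{10N}{\rho-1}\Big)^{\frac1{\delta+1}}\Big)
\]
for all $v\in V^n_{\bm m}$ with $n\le N$ and $|\bm m|\le N$.
\end{theorem}

\begin{proof}
First, we show that $v$ has fewer than $3N$ sign changes. Let $S_j$ be the number of sign changes of the piecewise derivative $v^{(j)}$ on $I$, with the knots of $v$ removed. The function $v$ is continuous, and $v^{(j)}$ has at most $m_j$ jumps for $1\le j\le n$. Take $S_j+1$ points at which $v^{(j)}$ alternates in sign. Its $S_j$ increments between consecutive points also alternate. On each of these intervals that contains no jump, $v^{(j+1)}$ takes the sign of the increment somewhere. Deleting one term from a sequence removes at most two sign changes. Therefore
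\[
S_0\le S_1+1,\qquad S_j\le S_{j+1}+1+2m_j\quad(1\le j\le n),\qquad S_{n+1}=0,
\]
and so $S_0\le n+2|\bm m|-1<3N$.

Next, we define
\[
p=\Big\lceil\Big(\frac{10N}{\rho-1}\Big)^{\frac1{\delta+1}}\Big\rceil,\qquad
\omega=(\rho-1)p^\delta,\qquad
a=\frac{Me^{-3\delta p}}{4\rho^2},\qquad
u(x)=a\operatorname{Re}x^{2+\mathrm i\omega}.
\]
We have $\omega+2\le2\rho e^{\delta p}$ and $\omega+j\le\rho\max\{p,j\}^\delta$. Moreover $\prod_{j=1}^k\max\{p,j\}\le k!\,p^p/p!\le k!\,e^p$. Differentiating $x^{2+\mathrm i\omega}$, we obtain
\[
|u|_{H^{k+2,2}_\beta(I)}\le a(\omega+2)^2\prod_{j=1}^k(\omega+j)\le M\rho^k(k!)^\delta,
\]
which is \eqref{eq:gevrey}.

Since $\omega p\ge10N>3\pi N$, the points $y_l=e^{-l\pi/\omega}$, $0\le l\le3N$, lie in $[e^{-p},1]$, and $u(y_l)=(-1)^la\,y_l^2$. If $\sup_I|u-v|$ were smaller than $ae^{-2p}$, the continuous function $v$ would have at least $3N$ sign changes. Hence
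\[
2\|u-v\|_{H^1(I)}\ge\sup_I|u-v|\ge ae^{-2p}\ge\frac{Me^{-5\delta p}}{4\rho^2},
\]
and the claim follows from the definition of $p$.
\end{proof}

Thus, for estimates that are uniform over \eqref{eq:gevrey} and networks with $n\le|\bm m|$, the exponent $1/(\delta+1)$ cannot be increased, and the order $\rho^{-1/(\delta+1)}$ of $C_1$ as $\rho\to\infty$ is correct. We make no lower-bound claim for networks whose highest power exceeds $N$.

\section{Conclusion}

We have proved the exponential approximation rate of one-hidden-layer PSENets on $\mathcal G^{2,\delta}_\beta(I)$, for all $\delta\ge1$ and $\beta\in(0,1)$, without $hp$ finite element theory. The proof comes down to the kernel bound \eqref{eq:kernel}, and the output weights of the network are read off from local power series of the target function. A natural next question is whether an equally direct argument exists for point singularities in several dimensions, where the exponential rates in \cite{os2} are again derived from $hp$ approximation.

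\end{document}
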